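# EIGENVALUES OF THE PRINCIPAL PIVOT TRANSFORMS OF A P-MATRIX

Claude

*Autonomous unpublished manuscript*

ABSTRACT. By a theorem of Kellogg, the eigenvalues of a P-matrix of order $m\ge2$ avoid a wedge of half-angle $\pi/m$ about the negative real axis, and this angle is best possible. This paper shows that a suitable principal pivot transform always widens the wedge to $2\pi/(m+1)$, which is best possible for every odd $m$. Every P-matrix of order at most four has a positive stable principal pivot transform, and this fails in every higher order. The spectral radius of the modulus iteration matrix, minimized over the pivot transforms, is asymptotic to $\sqrt{m/2\pi}$ in the worst case. For large $m$, a pivot set giving the wider wedge can be found with high probability from $O(\log m)$ determinants.

Key Words: linear complementarity problem, P-matrix, principal pivot transform, positive stable matrix, Kellogg's theorem, fixed point iteration, spectral radius.

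## 1. INTRODUCTION.

Given $M\in R^{m\times m}$ and $q\in R^m$, the linear complementarity problem $(q,M)$ asks for vectors $x,y$ with

$$y=Mx+q,\qquad x\ge0,\quad y\ge0,\quad x\cdot y=0 .$$

It has a unique solution for every $q$ exactly when $M$ is a P-matrix, meaning that the principal minors of $M$ are positive. Exchanging $x_j$ with $y_j$ for some of the indices $j$ gives an equivalent problem. Its matrix is called a principal pivot transform of $M$, and is again a P-matrix [15]. One problem can therefore be presented in $2^m$ ways, and the eigenvalues depend on the presentation.

Kappel and Watson [6] studied van Bokhoven's fixed point iteration

$$z^{(n+1)}=D|z^{(n)}|-(I+M)^{-1}q,\qquad D=(I+M)^{-1}(I-M), \tag{1}$$

whose fixed point is $z^*=(x-y)/2$. Their convergence condition forces $M$ to be positive stable, that is, to have all of its eigenvalues in the open right half-plane. They exhibited $3\times3$ P-matrices that are not positive stable, and they discarded such matrices from their experiments. Since their algorithms also perform principal pivots, it is natural to ask whether this obstruction belongs to the problem or only to its presentation. Does every P-matrix have a positive stable principal pivot transform? If not, how far from the negative axis can pivoting move the eigenvalues?

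Without pivoting the answer is due to Kellogg [7]. Every eigenvalue $\mu$ of a P-matrix of order $m\ge2$ satisfies $|\arg\mu|<\pi-\pi/m$, and this bound is sharp. The corresponding sharp bound on the spectral radius of $D$ is $\cot(\pi/2m)\sim2m/\pi$. Positive stability is known under additional hypotheses, such as sign symmetry [1] or near symmetry [13].

The closest work involving pivots is that of Tsatsomeros [14], who studied the eigenvalues of principal pivot transforms and showed by example that a pivot can make a divergent linear iteration converge. Rump [11] characterized P-matrices by the real eigenvalues of the matrices $SD$, where $S$ is diagonal with entries $\pm1$. Griewank et al. [5] reported a failure of (1) on a uniquely solvable problem, and the later modulus methods are surveyed in [8]. No sharp eigenvalue bound for the best pivot transform of an arbitrary P-matrix seems to have been given.

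This paper proves that, for $m\ge2$, some pivot transform satisfies $|\arg\mu|<\pi-2\pi/(m+1)$ for all of its eigenvalues. The angle $2\pi/(m+1)$ is exact for odd $m$. For even $m$ it cannot be raised beyond $2\pi/m$. Positive stability can always be reached if and only if $m\le4$. The worst case spectral radius of $D$ falls from about $2m/\pi$ to about $\sqrt{m/2\pi}$. Finally, a bisection procedure for choosing the pivots is described.

## 2. NOTATION.

Throughout, $M\in R^{m\times m}$ is a P-matrix and $D$ is as in (1). The principal submatrix indexed by $K$ is $M_{KK}$, and the empty determinant is 1. The spectral radius is $\rho(\cdot)$, the imaginary unit is $i$, and

$$\psi=\frac{\pi}{m+1}.$$

For a sign vector $s\in\{\pm1\}^m$, let $S=\mathrm{diag}(s)$. Let $M_s$ be the matrix obtained from the relation $y=Mx$ by exchanging $x_j$ and $y_j$ for every $j$ with $s_j=-1$. That relation can be written $x-y=D(x+y)$, so

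$$(I+M_s)^{-1}(I-M_s)=SD. \tag{2}$$

Thus $M_s$ is positive stable if and only if $\rho(SD)<1$.

The principal minors of $M$ add up to $\det(I+M)$. Let $X$ be the random sign vector that equals $-1$ on $K$ and $+1$ elsewhere with probability $\det M_{KK}/\det(I+M)$. This is a nonsymmetric determinantal distribution in the sense of [4]. Every sign vector has positive probability. Probability and expectation with respect to $X$ are denoted by $\Pr$ and $E$. Define

$$f_s(z)=E\,e^{z\,s\cdot X},\qquad h(s)=E\sin\big(\psi(1+s\cdot X)\big).$$

## 3. DERIVATION OF THE CHARACTERISTIC POLYNOMIALS.

The first lemma expresses all $2^m$ characteristic polynomials through the single random vector $X$.

**Lemma 1.**

For every sign vector $s$,

$$\det(I+\zeta SD)=E\prod_{j=1}^m(1+\zeta s_jX_j), \tag{3}$$

$$\chi_s(t):=\frac{\det(tI+M_s)}{\det(I+M_s)}=E\,t^{(m+s\cdot X)/2}. \tag{4}$$

Consequently $f_s(z)=e^{-mz}\chi_s(e^{2z})=\cosh^m z\,\det(I+\tanh z\;SD)$.

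Proof:

For $Z=\mathrm{diag}(\zeta_j)$,

$$I+ZD=\big((I+Z)+(I-Z)M\big)(I+M)^{-1}.$$

The determinant of the first factor on the right is

$$\sum_K\det M_{KK}\prod_{j\in K}(1-\zeta_j)\prod_{j\notin K}(1+\zeta_j).$$

Taking $Z=\zeta S$ gives (3). By (2), the left side of (3) also equals $\det((1+\zeta)I+(1-\zeta)M_s)/\det(I+M_s)$. Divide by $(1-\zeta)^m$ and put $t=(1+\zeta)/(1-\zeta)$ to obtain (4).

Q.E.D.

The coefficient of $t^k$ in $\chi_s$ is thus the probability that $X$ agrees with $s$ in exactly $k$ places. The eigenvalues of $M_s$ are the negatives of the zeros of $\chi_s$.

One family of matrices supplies all of the extreme examples. For $m\ge2$, let $C$ have entries $C_{j,j+1}=1$ for $j<m$, $C_{m1}=(-1)^{m-1}$, and zeros elsewhere. For $\kappa>0$ the matrix $I+\kappa C$ has determinant $1+\kappa^m$, and its other principal minors equal 1. (Morris [9] used a matrix of this kind to study pivot rules.) If $s$ has $b$ negative entries, then for $M=I+\kappa C$ equation (4) becomes

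$$\chi_s(t)=\frac{(1+t)^m+\kappa^m t^b}{2^m+\kappa^m}. \tag{5}$$

Replacing $b$ by $m-b$ replaces the zeros by their reciprocals.

## 4. LOCATION OF THE EIGENVALUES AFTER PIVOTING.

In this section $m\ge2$. Lemma 2 reduces the problem to finding an $s$ with $h(s)>0$ and $h(-s)>0$. If there were no such $s$, the cube $\{\pm1\}^m$ could be divided into two antipodal halves with $h\le0$ on one of them. Lemma 3 will show that too few edges are available to separate the halves.

**Lemma 2.**

If $h(s)>0$ and $h(-s)>0$, then $\chi_s$ has no zero with $|\arg t|\le2\psi$.

Proof:

Put $y_k=2k-m$. Let $\mathcal K$ be the convex set of polynomials $\chi(t)=\sum_{k=0}^ma_kt^k$ with all $a_k>0$ and

$$h_\pm:=\sum_k a_k\sin\big(\psi(1\pm y_k)\big)>0 .$$

By hypothesis $\chi_s\in\mathcal K$. For $\chi\in\mathcal K$ let $f(z)=e^{-mz}\chi(e^{2z})$. At $z=\sigma+i\psi$,

$$\mathrm{Im}\,\big(e^zf(z)\big)=\sum_ka_k\,e^{\sigma(1+y_k)}\sin\big(\psi(1+y_k)\big).$$

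Since $|1+y_k|\le m+1$, each sine is zero or has the sign of $1+y_k$. Each term is therefore nondecreasing in $\sigma$, and the sum is at least $h_+$ for $\sigma\ge0$. In the same way, $-\mathrm{Im}(e^{-z}f(z))\ge h_-$ for $\sigma\le0$.

Hence no member of $\mathcal K$ vanishes on the ray $\arg t=2\psi$, on its conjugate, or at the origin. All members have degree $m$, so the number of zeros between the two rays is constant on $\mathcal K$. The polynomial $(1+t)^m$ has $h_\pm=2^m\cos^m\psi\sin\psi>0$, and it has no zero between the rays.

Q.E.D.

**Lemma 3.**

Let $n=m-1$, let $w$ be a positive function on $\{\pm1\}^n$, and let

$$T=\Big\{r\in\{\pm1\}^n:\ \sum_v w(v)\cos(\psi\,r\cdot v)\le0\Big\}.$$

Then $|T|/2^n<3/(2m)$. Moreover $T$ is empty for $m\le3$, and for $m\ge23$

$$|T|/2^n\le p_m:=2^m\,3^{(1-3m)/4}. \tag{6}$$

Proof:

Let $T'$ be a nonempty subset of $T$, and consider $\sum_{r\in T'}\cos(\psi\,r\cdot v)$ as a function of $v$. Its uniform average is $|T'|\cos^n\psi>0$, while its average with the positive weights $w$ is nonpositive. Therefore

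$$\sum_{r\in T'}\cos(\psi\,r\cdot v)<0\quad\text{for some }v. \tag{7}$$

For $m\le3$ we have $n\psi\le\pi/2$. Then no term in (7) is negative, so $T$ is empty. Assume from now on that $T$ is nonempty.

*The case $m\ge23$.* Put $\lambda=\ln\sqrt3$ and $c=\psi/\lambda<1/2$. Then

$$e^u\ge1+\frac{\sin cu}{c}\qquad\text{for }|cu|\le\pi/2. \tag{8}$$

For $u\ge0$ this follows from $e^u\ge1+u$. For $-2\le u<0$, the left side is at least $1+u+u^2/6$ and the right side is at most $1+u+c^2|u|^3/6$. For $u<-2$ the right side is negative, since $\sin c|u|\ge2c|u|/\pi$.

Take $v$ from (7) with $T'=T$, and apply (8) with $u=\lambda(|r\cdot v|-(m+1)/2)$. The right side becomes $1-\cos(\psi\,r\cdot v)/c$. Summing over $T$ gives

$$|T|\le\sum_{r\in\{\pm1\}^n}e^{\lambda(|r\cdot v|-(m+1)/2)}\le2^{n+1}\cosh^n\lambda\;e^{-\lambda(m+1)/2}=2^np_m .$$

This is (6). Now $p_{23}=2^{23}/3^{17}<3/46$, and $mp_m$ decreases for $m\ge8$. Thus $p_m<3/(2m)$.

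*The cases $4\le m\le22$.* Since $T=-T$, regard each pair $\{r,-r\}$ as one point. The distance between two points is the smaller of the two Hamming distances between their representatives. A point at distance $k$ from $v$ contributes

$$c_k=\cos\big((n-2k)\psi\big)$$

to (7), and $c_k$ increases with $k$. For $k<n/2$ there are $\binom nk$ such points. If $T$ consists of $N$ points, the claim is that

$$N<A_m:=3\cdot2^{m-3}/m .$$

Let $J=\lfloor(m+1)/4\rfloor$, so that $c_J>0$. Applying (7) to one representative of each point gives

$$0>Nc_J-\sum_{k<J}\binom nk(c_J-c_k),$$

or

$$N<B_m:=\sum_{k<J}\binom nk\Big(1-\frac{c_k}{c_J}\Big).$$

This sum has at most five terms. Table 1 settles all cases other than $m=7$ and $m=10$.

TABLE 1

Upper Bounds for $B_m$ and Lower Bounds for $A_m$

| $m$ | $B_m$ | $A_m$ | $m$ | $B_m$ | $A_m$ |
|---|---|---|---|---|---|
| 4 | 1.39 | 1.5 | 15 | 590 | 819 |
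| 5 | 2 | 2.4 | 16 | 945 | 1536 |
| 6 | 3.81 | 4 | 17 | 1680 | 2891 |
| 8 | 11.97 | 12 | 18 | 3940 | 5461 |
| 9 | 19.7 | 21.3 | 19 | 5210 | 10347 |
| 11 | 67.8 | 69.8 | 20 | 8490 | 19660 |
| 12 | 106 | 128 | 21 | 15400 | 37449 |
| 13 | 183 | 236 | 22 | 36800 | 71493 |
| 14 | 415 | 438 | | | |

For $m=7$ we have $c_0=-c_2$ and $c_1=0$. Two points at distance 2 from each other then have a nonnegative sum for every $v$, so by (7) they cannot both lie in $T$. Among any three points, two have the same parity of the number of minus signs, and these two are at distance 2. Hence $N\le2<A_7$.

For $m=10$ we have $A_{10}=38.4$ and

$$c_0>-0.842,\qquad c_1>-0.416,\qquad c_2>0.142,\qquad c_3>0.654.$$

Suppose that $T$ contains 39 points, and choose $v$ for them by (7). Since $c_0+9c_1+28c_2+c_3>0$, all 39 are within distance 2 of $v$. At least 29 are then at distance exactly 2. Let these form $T'$, and let $v'$ be any point.

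If $v'$ is at distance 1 from $v$, at most 8 points of $T'$ are at distance 1 from $v'$ and the rest are at distance 3. The sum over $T'$ at $v'$ is then at least $8c_1+21c_3>0$. For any other $v'$, at most 3 points of $T'$ are within distance 1 of $v'$, and the sum is at least $3c_0+26c_2>0$. This contradicts (7), so $N\le38$.

Q.E.D.

**Theorem 1.**

Every P-matrix of order $m\ge2$ has a principal pivot transform all of whose eigenvalues $\mu$ satisfy

$$|\arg\mu|<\pi-\frac{2\pi}{m+1}. \tag{9}$$

Proof:

By Lemmas 1 and 2 it suffices to find $s$ with $h(s)>0$ and $h(-s)>0$.

Fix an index $j$. Write a sign vector as $(\eta,r)$, where $\eta$ is its $j$th entry and $r$ lists the others, and write $X=(X_j,\hat X)$. The addition formula for the sine gives

$$\begin{aligned}h(\eta,r)+h(\eta,-r)&=2E\big[\sin(\psi(1+\eta X_j))\cos(\psi\,r\cdot\hat X)\big]\\&=2\sin2\psi\sum_v\Pr\big(X=(\eta,v)\big)\cos(\psi\,r\cdot v).\end{aligned} \tag{10}$$

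Let $T_{j\eta}$ be the set of $r$ for which (10) is nonpositive. Since $\sin2\psi>0$, Lemma 3 applies to $T_{j\eta}$.

Suppose that no suitable $s$ exists. Then there is a function $g:\{\pm1\}^m\to\{\pm1\}$ such that $g(-s)=-g(s)$, and $h(s)\le0$ whenever $g(s)=1$. Let $\tau_{j\eta}$ be the fraction of the vectors $r$ with

$$g(\eta,r)=1,\qquad g(-\eta,r)=-1 .$$

For such an $r$ we also have $g(\eta,-r)=1$, so $r\in T_{j\eta}$. By Lemma 3, $\tau_{j\eta}<3/(2m)$ and $\tau_{j\eta}\le1/2$.

Expand $g(s)=\sum_K\hat g_K\prod_{j\in K}s_j$. Parseval's identity, applied to $g$ and to its differences in each coordinate (see [10, Chapters 1 and 2]), gives

$$\sum_K\hat g_K^2=1,\qquad\sum_K|K|\,\hat g_K^2=\sum_j(\tau_{j+}+\tau_{j-}).$$

Also $\hat g_{\{j\}}=\tau_{j+}-\tau_{j-}$. Since $g$ is odd, only sets of odd size occur, and therefore

$$\sum_K|K|\,\hat g_K^2\ge3-2\sum_j\hat g_{\{j\}}^2 .$$

Because $|\hat g_{\{j\}}|\le1/2$, it follows that

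$$3\le\sum_j\big(\tau_{j+}+\tau_{j-}+|\tau_{j+}-\tau_{j-}|\big)=2\sum_j\max(\tau_{j+},\tau_{j-})<3,$$

which is impossible.

Q.E.D.

**Theorem 2.**

Let $m\ge2$ and $\varphi>\pi/\lceil m/2\rceil$. For all sufficiently large $\kappa$, every principal pivot transform of $I+\kappa C$ has an eigenvalue with $|\arg\mu|>\pi-\varphi$. In particular, (9) is best possible for every odd $m$.

Proof:

Taking reciprocals does not change $|\arg t|$, so assume in (5) that $a=m-b\ge\lceil m/2\rceil$. The substitution $t=\kappa^{m/a}u$ turns $\chi_s(t)=0$ into

$$(u+\kappa^{-m/a})^m+u^b=0 .$$

As $\kappa\to\infty$ the left side tends to $u^b(u^a+1)$, so one root tends to $e^{i\pi/a}$. Thus $\chi_s$ eventually has a zero with $|\arg t|<\varphi$. There are only finitely many values of $b$.

Q.E.D.

## 5. POSITIVE STABILITY AND THE FIXED POINT ITERATION.

For $m=3$, Theorem 1 gives a positive stable transform. The unstable examples in [6] can therefore be made stable by pivoting. Order four needs a separate argument.

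**Theorem 3.**

Every P-matrix of order $m$ has a positive stable principal pivot transform if and only if $m\le4$. For $m=5$, every principal pivot transform of $I+3C$ has an eigenvalue with negative real part.

Proof:

By taking direct sums with an identity matrix, it is enough to treat $m=4$ and $m=5$.

Let $m=4$ and $\chi_s(t)=\sum a_kt^k$. By the Routh–Hurwitz criterion, $M_s$ is positive stable if $a_1a_2a_3>a_0a_3^2+a_4a_1^2$. This inequality is equivalent to

$$a_0+a_2+a_4>(a_1+a_3)\Big(\frac{a_0}{a_1}+\frac{a_4}{a_3}\Big),$$

and so it holds if

$$\frac{a_0+a_4}{a_0+a_2+a_4}<\frac{\min(a_1,a_3)}{a_1+a_3}. \tag{11}$$

Divide the sixteen sign vectors into two classes by the parity of the number of minus signs. Let $w(v)$ be the probability that $X=v$, conditional on $X$ lying in the class of $v$. Let $W(s)$ be the sum of $w$ over the four neighbors of $s$ in the cube. Then (11) reads

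$$w(s)+w(-s)<\min\big(W(s),W(-s)\big).$$

Suppose that this fails for every $s$. Choose $s^1$ to maximize $w(s)+w(-s)$ over all sixteen vectors, and call the maximum $\omega$. The class of $s^1$ is $\{\pm s^1,\ldots,\pm s^4\}$, with the $s^k$ mutually orthogonal. The signs of $s^2,s^3,s^4$ can be chosen so that $W(s^k)\le w(s^k)+w(-s^k)$. Then

$$W(s^2)+W(s^3)+W(s^4)\le1-\omega. \tag{12}$$

A vector $v$ of the other class has $v\cdot s^k=2$ if it is a neighbor of $s^k$, and $v\cdot s^k=-2$ otherwise. If it is a neighbor of none of $s^2,s^3,s^4$, then

$$v=\tfrac12(\pm s^1-s^2-s^3-s^4).$$

These two candidates differ by $s^1$, whose entries are odd, so at most one of them is a sign vector. Such a vector has $w(v)<w(v)+w(-v)\le\omega$. The left side of (12) therefore exceeds $1-\omega$, a contradiction.

Now let $m=5$ and $M=I+3C$. By (5) it suffices to show that $(1+t)^5+243\,t^b$ has a zero with positive real part for $b=0,1,2$. For $b=0$ one such zero is $-1+3e^{i\pi/5}$. For $b=1$ the third Hurwitz determinant is $-5795$, and for $b=2$ the second is $-203$. These determinants would be nonnegative if all of the zeros were in the closed left half-plane.

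Q.E.D.

Call $q$ nondegenerate if the fixed point $z^*$ of (1) has no zero entry. If $s$ is the sign vector of such a $z^*$, then near $z^*$ the iteration is affine with matrix $DS$, and $\rho(DS)=\rho(SD)$. Each $s$ occurs for a nonempty open cone of vectors $q$.

**Corollary 1.**

For a P-matrix of order at most four, there is a nonempty open cone of vectors $q$ for which (1) converges from all starting vectors near $z^*$. For the P-matrix $I+3C$ of order five and any nondegenerate $q$, the starting vectors from which (1) converges form a set of measure zero.

Proof:

The first statement follows from Theorem 3 and (2). For the second, a convergent sequence of iterates must tend to $z^*$. From some step on, its error lies in the subspace on which the powers of $DS$ tend to zero, and this subspace is proper by Theorem 3. The matrix $D$ is nonsingular because $I-M=-3C$. Each iterate is therefore a piecewise affine function of $z^{(0)}$ with nonsingular pieces, and preimages of null sets under such functions are null.

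Q.E.D.

The number $\min_s\rho(SD)$ is the local convergence factor of (1) for the most favorable nondegenerate $q$. The next theorem determines how large it can be. The proof uses the principle that a random projection of a distribution with no dominant direction is close to a mixture of centered Gaussians. This goes back to Sudakov [12] and Diaconis and Freedman [3]; see also [2]. Here the dominant directions are first cancelled by pairing coordinates, and the required estimate is proved directly.

**Theorem 4.**

Let $r_m$ be the supremum of $\min_s\rho(SD)$ over all P-matrices of order $m$. Then $r_m\le2\sqrt m$ for every $m$, and

$$\lim_{m\to\infty}\frac{r_m}{\sqrt m}=\frac1{\sqrt{2\pi}} .$$

Proof:

*The bound for every $m$.* By (3), the coefficient of $\zeta^k$ in $\det(I+\zeta SD)$ is

$$e_k(s)=\sum_{|K|=k}\Big(\prod_{j\in K}s_j\Big)\,E\prod_{j\in K}X_j .$$

Its mean square over all $s$ is at most $\binom mk\le m^k/k!$. Some $s$ therefore satisfies

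$$\sum_{k\ge1}|e_k(s)|(2\sqrt m)^{-k}\le\sum_{k\ge1}\frac{2^{-k}}{\sqrt{k!}}<1 .$$

For this $s$ the determinant has no zero with $|\zeta|\le1/(2\sqrt m)$, so $\rho(SD)\le2\sqrt m$.

*The asymptotic upper bound.* Fix $0<R<2\pi$ and $0<\delta<1$. Below, the constants in $O(\cdot)$ are absolute. The terms $o(1)$ tend to zero as $m\to\infty$ with $\delta$ fixed, uniformly in $M$.

The matrix $G=E\,XX^T$ is positive semidefinite with unit diagonal. Write $G=G_1+G_2$, where $G_1$ is the spectral part belonging to the eigenvalues above $\delta m$. Then $\|G_2\|_2\le\delta m$, and $G_1$ is the Gram matrix of vectors $g_1,\ldots,g_m$ in the unit ball of $R^{\lceil1/\delta\rceil}$.

Partition this ball into $L=L(\delta)$ cells of diameter at most $\sqrt\delta$, and fix an even integer $\beta\ge1+1/\delta$. Group the indices into blocks of size $\beta$ so that the vectors $g_j$ of each block lie in one cell. Fewer than $L\beta$ indices are left over.

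Choose a perfect matching within each block. For the $l$th matched pair $(j,k)$ put $U_l=X_j-X_k$, and let $V=\|U\|_2^2/m$, so that $0\le V\le2$.

Suppose for the moment that the matchings are independent and uniformly random, and fix $X$. A block has at most $\beta^2/4$ pairs on which $X$ differs, and each pair is matched with probability $1/(\beta-1)$. Hence $V$ has mean at most $\beta/(\beta-1)\le1+\delta$. Each block contributes at most $2\beta/m$ to $V$, so the variance of $V$ is at most $4\beta/m$. By averaging over $X$, the matchings can be fixed so that

$$E\max(V-1,0)\le\delta+o(1). \tag{13}$$

Write $U=BX$, where $\|B\|_2^2=2$. The matrix $BG_1B^T$ has trace at most $\delta m$, and $BG_2B^T$ has norm at most $2\delta m$. Thus $E\,UU^T$ has norm at most $3\delta m$, and its trace is at most $2m$. If $(U',V')$ is an independent copy of $(U,V)$, then

$$E\,(U\cdot U')^2=\mathrm{tr}\,\big((E\,UU^T)^2\big)\le6\delta m^2. \tag{14}$$

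Now choose independent uniform signs $\varepsilon_l$. Put $s_j=\varepsilon_l$ and $s_k=-\varepsilon_l$ on the $l$th pair, and put $s_j=1$ on the leftover indices. Denote averages over $\varepsilon$ by $\langle\cdot\rangle$. For complex $|u|\le3$ let

$$H(u)=E\exp\big(u\,\varepsilon\cdot U/\sqrt m\big).$$

Since $|s\cdot X-\varepsilon\cdot U|\le L\beta$ and $\langle|\exp(u\,\varepsilon\cdot U/\sqrt m)|\rangle\le e^9$,

$$\big\langle|f_s(u/\sqrt m)-H(u)|\big\rangle=o(1).$$

For at most $m$ complex numbers $\alpha_l$ of modulus at most $12/\sqrt m$, Taylor expansion gives $\prod\cosh\alpha_l=\exp(\frac12\sum\alpha_l^2)+O(1/m)$. Therefore

$$\langle H(u)\rangle=E\,e^{u^2V/2}+O(1/m),$$

$$\langle|H(u)|^2\rangle=E\exp\Big(\frac{u^2V}2+\frac{\bar u^2V'}2+\frac{|u|^2\,U\cdot U'}m\Big)+O(1/m).$$

Since $|U\cdot U'|\le2m$, these formulas and (14) show that $H(u)$ has variance $O(\sqrt\delta)+o(1)$. Define

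$$\Phi(u)=E\exp\big(\tfrac12u^2\min(V,1)\big).$$

Combining the preceding estimates with (13) gives, uniformly for $|u|\le3$,

$$\big\langle|f_s(u/\sqrt m)-\Phi(u)|\big\rangle=O(\delta^{1/4})+o(1).$$

Average this over the circle $|u|=3$, and choose an $\varepsilon$ that does no worse than the mean. Since $\sqrt{2\pi}<3$, Cauchy's formula then gives

$$\max_{|u|^2\le2\pi}|f_s(u/\sqrt m)-\Phi(u)|=O(\delta^{1/4})+o(1). \tag{15}$$

For $|u|^2\le R$, each number averaged in $\Phi(u)$ has modulus at least $e^{-R/2}$. Its argument is within $R/4<\pi/2$ of $\mathrm{Im}(u^2)/4$. Hence

$$|\Phi(u)|\ge e^{-R/2}\cos(R/4)>0 .$$

Take $\delta$ small in terms of $R$, and then $m$ large. By (15), $f_s$ has no zero with $|z|\le\sqrt{R/m}$. Lemma 1 and the inequality $|\mathrm{artanh}\,\zeta|\le\mathrm{artanh}\,|\zeta|$ now give $\rho(SD)\le\coth\sqrt{R/m}$. Letting $R\to2\pi$ proves that $\limsup r_m/\sqrt m\le1/\sqrt{2\pi}$.

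*The asymptotic lower bound.* Take $M=I+2C$, and let $s$ minimize $\rho(SD)$. By (5),

$$2f_s(z)=\cosh^mz+e^{dz},\qquad d=-\sum_js_j .$$

Every sequence of orders $m\to\infty$ has a subsequence along which $d/\sqrt m$ tends to a limit $\gamma\in[-\infty,\infty]$.

If $\gamma$ is finite, then $2f_s(u/\sqrt m)\to e^{u^2/2}+e^{\gamma u}$ locally uniformly. The limit vanishes at both roots of $u^2-2\gamma u-2\pi i=0$, and one of these roots has modulus at most $\sqrt{2\pi}$. If $\gamma$ is infinite, then $2f_s(u/d)\to1+e^u$ locally uniformly, and the limit vanishes at $i\pi$.

In either case, Hurwitz's theorem on limits of analytic functions gives zeros $z$ of $f_s$ with $|z|\le(\sqrt{2\pi}+o(1))/\sqrt m$. By Lemma 1, $-\coth z$ is an eigenvalue of $SD$. Thus $\liminf r_m/\sqrt m\ge1/\sqrt{2\pi}$.

Q.E.D.

## 6. IMPLEMENTATION DETAILS OF THE PIVOT SELECTION.

The condition in Lemma 2 can be tested without computing any eigenvalues. Let

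$$F(s)=f_s(i\psi)=\cos^m\psi\,\det(I+i\tan\psi\;SD).$$

Then $F(-s)=\overline{F(s)}$ and

$$h(\pm s)=\sin\psi\;\mathrm{Re}\,F(s)\pm\cos\psi\;\mathrm{Im}\,F(s). \tag{16}$$

The pivots are chosen as follows.

1) Draw a sign vector $s^{(0)}$ uniformly at random. For $1\le j\le m$, let $s^{(j)}$ be $s^{(0)}$ with its first $j$ entries negated.

2) Since $\mathrm{Im}\,F(s^{(m)})=-\mathrm{Im}\,F(s^{(0)})$, bisection on $j$ finds two consecutive vectors which, named $s$ and $s'$ in a suitable order, satisfy $\mathrm{Im}\,F(s)\le0\le\mathrm{Im}\,F(s')$.

3) Return $s$ if $h(s)>0$. Otherwise return $s'$ if $h(-s')>0$. Otherwise report failure.

**Theorem 5.**

Let $M$ be a P-matrix of order $m\ge23$, and assume exact arithmetic. The procedure evaluates at most $1+\lceil\log_2m\rceil$ complex determinants of order $m$. Any vector that it returns gives a transform satisfying (9). It reports failure with probability at most $2mp_m$, where $p_m$ is defined in (6).

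Proof:

One determinant gives both end values, and each bisection step needs one more. By (16), $h(-s)\ge h(s)$ and $h(s')\ge h(-s')$. Hence Lemma 2 applies to any vector that is returned.

Let $r^{(j)}$ consist of the $m-1$ entries shared by $s^{(j-1)}$ and $s^{(j)}$. It is uniformly distributed. By (6), with probability at least $1-2mp_m$, no $r^{(j)}$ lies in $T_{j+}\cup T_{j-}$. In that event (10) gives $h(s)+h(-s')>0$, so step 3) returns a vector.

Q.E.D.

The failure bound is less than one for $m\ge35$, and it is less than $10^{-8}$ for $m\ge200$.

## 7. CONCLUSIONS.

Eigenvalues in the left half-plane can always be removed by principal pivoting up to order four. From order five on they can occur in every presentation of a problem. Pivoting nevertheless almost doubles Kellogg's wedge, and it reduces the worst spectral radius of the iteration matrix from order $m$ to order $\sqrt m$. The pivot sets that achieve these two improvements are not claimed to be the same.

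The consequences for (1) are local. A principal pivot only changes the signs of some components of the iterates. A stable transform therefore identifies right-hand sides for which the solution attracts nearby iterates, but it does not give convergence for every $q$.

For even $m\ge6$ the exact wedge remains undetermined. Its half-angle lies between $2\pi/(m+1)$ and $2\pi/m$, and Theorem 3 shows that the larger value is correct when $m=4$.

## REFERENCES

1. D. Carlson, "A Class of Positive Stable Matrices," Journal of Research of the National Bureau of Standards 78B (1974) 1-2.

2. S. Dasgupta, D. Hsu and N. Verma, "A Concentration Theorem for Projections," Proceedings of the Conference on Uncertainty in Artificial Intelligence (2006).

3. P. Diaconis and D. Freedman, "Asymptotics of Graphical Projection Pursuit," Annals of Statistics 12 (1984) 793-815.

4. M. Gartrell, V.-E. Brunel, E. Dohmatob and S. Krichene, "Learning Nonsymmetric Determinantal Point Processes," Advances in Neural Information Processing Systems 32 (2019).

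5. A. Griewank, J.-U. Bernt, M. Radons and T. Streubel, "Solving Piecewise Linear Equations in Abs-Normal Form," arXiv:1701.00753.

6. N. W. Kappel and L. T. Watson, "Iterative Algorithms for the Linear Complementarity Problem," Technical Report CS84002-R, Dept. of Computer Science, Virginia Polytechnic Institute and State University.

7. R. B. Kellogg, "On Complex Eigenvalues of M and P Matrices," Numerische Mathematik 19 (1972) 170-175.

8. B. Kumar, A. K. S. Sengar and Deepmala, "Projection-Based and Modulus-Based Equivalent Reformulations of the Linear Complementarity Problem and Corresponding Iterative Methods: A Review," arXiv:2611.23948 (2026).

9. W. D. Morris, Jr., "Randomized Pivot Algorithms for P-Matrix Linear Complementarity Problems," Mathematical Programming 92 (2002) 285-296.

10. R. O'Donnell, Analysis of Boolean Functions, (Cambridge University Press, 2014).

11. S. M. Rump, "On P-Matrices," Linear Algebra and its Applications 363 (2003) 237-250.

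12. V. N. Sudakov, "Typical Distributions of Linear Functionals in Finite-Dimensional Spaces of High Dimension," Soviet Mathematics Doklady 19 (1978) 1578-1582.

13. A. K. Tang, A. Simsek, A. Ozdaglar and D. Acemoglu, "On the Stability of P-Matrices," Linear Algebra and its Applications 426 (2007) 22-32.

14. M. J. Tsatsomeros, "Principal Pivot Transforms: Properties and Applications," Linear Algebra and its Applications 307 (2000) 151-165.

15. A. W. Tucker, "Principal Pivotal Transforms of Square Matrices," SIAM Review 5 (1963) 305.
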